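# Equilibria without Hubs for the Network Creation Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the sum classic network creation game of Fabrikant et al., with $n$ players and link price $\alpha$. Àlvarez and Messegué showed that its equilibria are close to distance-uniform and that, when the diameter is large, each player pays for $O(1+n/\alpha)$ non-bridge links. This does not limit the links that a player *receives*. It leaves open whether a large equilibrium with $\alpha=O(n)$ must contain hubs, that is, nodes whose degree grows with $n$. We prove that it need not.

(i) There are absolute constants $C_1,C_2>0$ such that, for every sufficiently large multiple $\Delta$ of $256$, infinitely many $\Delta$-regular graphs are strict Nash equilibria for all prices $C_1n/\Delta^2\le\alpha\le C_2n/\Delta$. Both ends of this interval are optimal up to the constants.

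(ii) Consequently, for every sufficiently small fixed $\epsilon>0$ and infinitely many $n$, the least maximum degree of an equilibrium at price $\alpha=\epsilon n$ is $\Theta(\epsilon^{-1/2})$. Our equilibria cost $\Omega(\log n/\log(1/\epsilon))$ times the optimum, so the Price of Anarchy is unbounded even among regular networks of one fixed degree.

## 1 Introduction

A player who wants to be close to everybody prefers to link to well-connected nodes. One therefore expects selfish networks to concentrate their links on hubs, as the star does. We ask whether equilibrium forces this. We show that it does not, and we determine up to constant factors the prices at which a large fixed degree can be sustained.

### 1.1 Model and definitions

In the *sum classic network creation game* [10], each player $u$ of a set $V$ of size $n$ chooses a set $s_u\subseteq V\setminus\{u\}$ and *owns* the links from $u$ to $s_u$. These links form an undirected graph $G$. The cost of $u$ is
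$$\alpha|s_u|+D_G(u),\qquad\text{where } D_G(u)=\sum_{y\in V}d_G(u,y).$$
A profile is a *Nash equilibrium* (NE) if no player can lower her cost by changing her set. It is *strict* if every change raises her cost. The *social cost* is the sum of all costs. The *Price of Anarchy* (PoA) is the largest ratio of the social cost of a NE to the minimum social cost.

The degree of a node counts all its links, whoever owns them. A graph is *$\epsilon$-distance-uniform* with *critical distance* $L$ if every node has at least $(1-\epsilon)n$ nodes at distance exactly $L$ [3].

### 1.2 Historical overview

For fixed $\delta>0$, the PoA is constant when $\alpha\le n^{1-\delta}$ [8] and when $\alpha>(1+\delta)n$ [5]. It is always $2^{O(\sqrt{\log n})}$ [8].

To understand the remaining range, Àlvarez and Messegué [4] proved two structural properties of equilibria. The distances from all nodes concentrate in one common interval. Moreover, when the diameter exceeds a constant, no player owns more than $\max(R,2n/\alpha+6)$ non-bridge links, where $R$ is a constant. Distance-uniformity alone permits a large diameter, as shown by Lavrov, Loh and Messegué [14], but the degrees in their examples grow with the diameter.

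Alimi, Bilò, Gawendowicz and Lenzner [2] recently refuted the constant PoA conjecture, with a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ at prices $\alpha=o(n)$. Theirs is the closest work to ours, and we share its general plan: almost all pairs of nodes are at the same distance, every link is needed for some targets, and every player owns half of her links. Their price interval also has the same shape as ours. However, their degree is $2^{\Omega(\sqrt{\log n})}$, and their stability criterion needs graphs that nearly attain the Moore bound. To our knowledge, no such graphs are known with a large fixed degree and growing diameter. They leave open the question of Schlegel [15] whether the PoA can be unbounded when $\alpha/n$ is constant.

Equilibria of bounded degree already appear in [10]: the Petersen graph, and complete $k$-ary trees at prices of order $n\log n$. We know of no earlier infinite family of bounded degree with $\alpha=O(n)$.

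### 1.3 Our contribution

Our main result shows that an equilibrium can be regular of constant degree and have its distances concentrated on a single, arbitrarily large value.

**Theorem 1.1.** *There are absolute constants $C_1,C_2,q_0>0$ with the following property. Let $q\ge q_0$ and $L\ge11$ be integers with $L\equiv2\pmod3$, and put*
$$\Delta=256(q-1),\qquad n=128^L\,q^2(q-1)^{L-2}.$$
*Then there is a $\Delta$-regular graph $G$ on $n$ nodes such that:*

*(a) $G$ is $(10/q)$-distance-uniform with critical distance $L$, and its diameter is at most $L+2$;*

*(b) $G$ is induced by a profile in which every player owns $\Delta/2$ links, and which is a strict NE whenever*
$$C_1\frac n{\Delta^2}\le\alpha\le C_2\frac n\Delta .$$

The point is that $q_0$ does not depend on $L$. The value of $q_0$ given by our proof is enormous, and we make no attempt to reduce it.

(i) In Sect. 2 we construct $G$ and prove part (a). A node carries a word, as in a de Bruijn graph [7], which keeps most pairs far apart. It also carries a register updated along the arcs, in the spirit of voltage graphs [12], which makes different nodes useful for different targets. A typical target can be approached along the arcs or against them. Each direction fails for a constant fraction of the targets, but a Hermitian symmetry prevents both from failing together.

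(ii) In Sect. 3 we prove part (b). A deviation becomes a problem of covering a finite plane by lines, to which we apply the theorem of Jamison and of Brouwer and Schrijver on blocking sets.

(iii) In Sect. 4 we show that the price interval is optimal up to constants. We deduce the least possible maximum degree and a logarithmic lower bound on the PoA at $\alpha=\epsilon n$, for small fixed $\epsilon$ and infinitely many $n$.

## 2 Distance-uniformity and bounded degree

Throughout, $p=128$. Let $\mathbb F$ be the field with $p$ elements, let $\mathbb K$ be its quadratic extension, and write $\bar z=z^p$. The characteristic is two, so signs play no role in $\mathbb K$. We regard $\mathbb K$ as an affine plane over $\mathbb F$, whose *lines* are the sets $z+\mathbb F\xi$ with $\xi\neq0$.

Fix a primitive cube root of unity $\omega\in\mathbb K$. Then $\bar\omega=\omega^2$. Since $3\nmid127$, the directions $\mathbb F$, $\mathbb F\omega$ and $\mathbb F\omega^2$ are distinct.

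We always assume that $q$ exceeds a sufficiently large absolute constant.

### 2.1 Three tables

**Lemma 2.1.** *There is a partition $\mathbb K=A\cup B$ into two sets invariant under conjugation such that, for every $z\in\mathbb K$ and every line $\ell$, each of $A$ and $B$ contains an element $a\neq z$ with $(a+z)^{-1}\in\ell$.*

*Proof.* Assign each orbit $\{a,\bar a\}$ to $A$ or $B$ by an independent fair coin. The set $\{z+1/e: e\in\ell\setminus\{0\}\}$ meets at least $64$ orbits, so it lies within one part with probability at most $2^{-63}$. There are $p^2(p^2+p)<2^{29}$ pairs $(z,\ell)$. ∎

Taking lines through $0$, we see that $a+z$ can be given any direction by choosing $a$ in either part. In particular, both parts meet $\mathbb F$.

Let $Q$ be an alphabet of $q$ letters. We use three tables
$$\lambda:Q^2\to A,\qquad \mu:Q^2\to B,\qquad f:Q^8\to\mathbb K,$$
of which the first two are *Hermitian*: $\lambda(t,s)=\overline{\lambda(s,t)}$ and $\mu(t,s)=\overline{\mu(s,t)}$. As $A$ and $B$ are disjoint, the sum of a value of $\lambda$ and a value of $\mu$ is never zero.

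Let $T\subseteq Q$ and let $*$ be a new symbol, called a *blank*. A *prescription over $T$* assigns values to $\lambda(s,*)\in A$ and $\mu(s,*)\in B$ for all $s\in T$, and to $f$ on all tuples of $(T\cup\{*\})^8$ that contain $*$. A letter $t\notin T$ *realises* the prescription if substituting $t$ for $*$ gives the true values of the tables. We need a quantitative form of the usual extension property of random structures [11].

**Lemma 2.2.** *There is an absolute constant $\theta\in(0,1)$ such that, for all large $q$, the tables can be chosen so that every prescription over every set of at most $10^6$ letters is realised by at least $\theta q$ letters.*

*Proof.* Choose the entries uniformly and independently, subject to the Hermitian condition. The diagonal entries of $\lambda$ and $\mu$ are taken in $A\cap\mathbb F$ and $B\cap\mathbb F$, respectively.

Fix $T$ and a prescription. Each $t\notin T$ realises it with probability at least some absolute constant $\pi>0$. These events concern disjoint sets of entries, so they are independent. By Chernoff's bound, fewer than $\pi q/4$ of them occur with probability $e^{-\Omega(q)}$. There are only $q^{O(1)}$ sets and prescriptions, so $\theta=\pi/4$ works. ∎

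We fix such tables. They do not depend on $L$.

We shall use Lemma 2.2 with up to three distinct blanks. Entries containing a blank are treated as *unknowns*, an entry of $\lambda$ or $\mu$ and its conjugate transpose counting as one unknown. Entries without blanks are constants. Suppose that all the ordinary letters in the relevant unknowns lie in a set $T$ with $|T|\le10^6-3$. Replace the blanks one at a time, adding each chosen letter to $T$. This shows that, with $h\le3$ blanks, *any* assignment of the unknowns is realised by at least $(\theta q)^h$ choices of distinct letters outside $T$.

### 2.2 The network

A word over $Q$ is *proper* if letters two positions apart are always different. For a word $a$ of length $L+1$, let $f\langle a\rangle$ be the value of $f$ on its first four and last four letters.

A node $w$ consists of

- a proper word $w_1\dots w_L$;
- a string $r(w)=(r_1(w),\dots,r_{L-2}(w))\in\mathbb F^{L-2}$;
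- a register $c(w)\in\mathbb K$.

Hence there are $n=p^Lq^2(q-1)^{L-2}$ nodes. For every proper word $a=a_1\dots a_{L+1}$, every $b\in\mathbb F^{L-1}$ and every $c\in\mathbb K$, we place an arc
$$(a_1\dots a_L,\ b_1\dots b_{L-2},\ c)\longrightarrow(a_2\dots a_{L+1},\ b_2\dots b_{L-1},\ c'),$$
where
$$c'=\omega c+\lambda(a_1,a_{L+1})\,b_1+\mu(a_1,a_{L+1})\,b_{L-1}+f\langle a\rangle.\tag{1}$$
Properness excludes loops and pairs of opposite arcs. Let $G$ be the underlying undirected graph.

A node $u$ has exactly $p$ out-neighbours ending with each letter $i\ne u_{L-1}$, and exactly $p$ in-neighbours beginning with each letter $j\neq u_2$. Thus $G$ is regular of degree $\Delta=2p(q-1)$.

The direction of an arc does not indicate its owner. Fix $H\subset\mathbb F$ with $|H|=p/2$. The link above is owned by its tail if $b_1+b_{L-1}\in H$, and by its head otherwise. In this way, **$u$ owns exactly half of the links to each of these sets of $p$ neighbours.**

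**Remark 1 (mirror symmetry).** Reverse all arcs, read all words and strings backwards, and replace each register $c$ by $\omega c$. Rule (1) keeps its form, with $\bar\omega$ in place of $\omega$, with the tables $\lambda'(s,t)=\mu(t,s)$ and $\mu'(s,t)=\lambda(t,s)$, and with the arguments of $f$ reversed. This exchanges $A$ and $B$, and it preserves the conclusions of Lemmas 2.1 and 2.2 and the equal division of ownership. We use no other property of these choices. Every statement below therefore has a mirror version.

**Lemma 2.3.** *Let $w_L=y_1$ and $w_{L-1}\neq y_2$. There is a directed walk of length $L-1$ from $w$ to $y$ if and only if $c(y)\in P(w,y)+\mathbb F\,\xi(w,y)$, where*
$$\xi(w,y)=\mu(w_1,y_2)+\lambda(w_{L-1},y_L)\neq0\tag{2}$$
*and, with the convention $r_0=r_{L-1}=0$,*
$$P(w,y)=\omega c(w)+\sum_{k=1}^{L-1}\omega^{1-k}\Big[\lambda(w_k,y_{k+1})\,r_k(w)+\mu(w_k,y_{k+1})\,r_{k-1}(y)+f\langle w_k\dots w_Ly_2\dots y_{k+1}\rangle\Big].\tag{3}$$
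*If $w_L\neq y_1$ or $w_{L-1}=y_2$, there is no such walk.*

*Proof.* Such a walk moves $w_L$ to the first position and appends $y_2,\dots,y_L$. This gives the conditions on the letters. To the string it appends an arbitrary $t\in\mathbb F$, followed by $r(y)$. The symbol $t$ enters at the first step and leaves at the last one. Iterating (1) and using $\omega^{L-2}=1$, we find that the final register is $P(w,y)+t\,\xi(w,y)$. ∎

For two nodes $u$ and $y$, write $uy$ for the concatenation of their words, and put
$$\xi_1=\mu(u_1,y_1)+\lambda(u_{L-1},y_{L-1}),\qquad \xi_2=\mu(u_2,y_2)+\lambda(u_L,y_L).\tag{4}$$

**Lemma 2.4.** *(a) Suppose that $uy$ is proper. For $t\in\mathbb F$, let $v_t$ be the out-neighbour of $u$ with last letter $y_1$ and $r_{L-2}(v_t)=t$. Then*
$$P(v_t,y)=P(v_0,y)+t\omega\xi_1,\qquad \xi(v_t,y)=\xi_2 .$$
*Hence, if $\xi_2\notin\mathbb F\omega\xi_1$, there is a directed walk of length $L$ from $u$ to $y$.*

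*(b) Suppose that $yu$ is proper, and fix the word and the string of $y$. The values of $c(y)$ for which there is a directed walk of length $L$ from $y$ to $u$ form a single line if $\xi_2\in\mathbb F\omega^2\xi_1$. Otherwise they form all of $\mathbb K$.*

*(c) If both $uy$ and $yu$ are proper, then $d_G(u,y)\le L$.*

*Proof.* (a) We have $c(v_t)=c(v_0)+t\mu(u_1,y_1)$. The only other dependence of (3) on $t$ is the term $\omega\lambda(u_{L-1},y_{L-1})t$, at $k=L-2$. The registers that can be reached therefore form the set $P(v_0,y)+\mathbb F\omega\xi_1+\mathbb F\xi_2$.

(b) Exchanging $u$ and $y$ conjugates $\xi_1$ and $\xi_2$. So the walk exists if and only if
$$c(u)\in\omega^2c(y)+z+\mathbb F\omega\bar\xi_1+\mathbb F\bar\xi_2,$$
where $z$ does not depend on $c(y)$. The last two directions coincide exactly when $\xi_2\in\mathbb F\bar\omega\xi_1=\mathbb F\omega^2\xi_1$.

(c) The directions $\mathbb F\omega\xi_1$ and $\mathbb F\omega^2\xi_1$ are different, so the non-zero element $\xi_2$ cannot lie in both. ∎

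### 2.3 The distance layers

Give each step of a walk in $G$ the value $+1$ if it follows its arc and $-1$ otherwise. The partial sums, starting from $0$, are the *heights* of the walk. Its *span* is the largest height minus the smallest one.

**Lemma 2.5.** *For $1\le k\le L$, at most $2(k+1)^2n/(q-1)^k$ nodes can be reached from a given node by walks of length at most $L$ and span $L-k$.*

*Proof.* Let $h_-$, $h_+$ and $h$ be the smallest, the largest and the final height. If $h_-$ is attained before $h_+$, the length is at least $|h_-|+(L-k)+(h_+-h)$. This leaves at most $(k+1)^2$ possibilities for $(h_-,h_+,h)$. The opposite order is symmetric.

The $k$ letters in positions $h_++1,\dots,L+h_-$ of the initial word are never discarded. They occupy prescribed consecutive positions of the final word. The fraction of proper words with $k$ prescribed consecutive letters is at most $(q-1)^{-k}$. ∎

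Let $X(w)$ be the set of nodes reached from $w$ by walks of length at most $L$ and span at most $L-2$. A shortest path of length $d\le L-2$ has span $L-k$ for some $k\ge L-d$. For large $q$ we have $\sum_{k\ge2}2(k-1)(k+1)^2(q-1)^{-k}\le20/q^2$. Hence Lemma 2.5 gives
$$|X(w)|\le\frac{20n}{q^2},\qquad \sum_y\big(L-1-d_G(w,y)\big)_+\le\frac{20n}{q^2}.\tag{5}$$

**Proposition 2.6.** *For every node $u$, the set $Z(u)=\{y:d_G(u,y)>L\}$ has at most $8n/q^2$ nodes. The diameter of $G$ is at most $L+2$.*

*Proof.* By Lemma 2.4(c), a node $y\in Z(u)$ satisfies one of the four equations
$$y_1=u_{L-1},\qquad y_{L-1}=u_1,\qquad y_L=u_2,\qquad y_2=u_L .$$

Suppose that $y_1=u_{L-1}$ and $y_2\notin\{u_{L-2},u_L\}$. We claim that $d_G(u,y)\le L$. Let $s$ be a blank, and let $z$ be the in-neighbour of $u$ with word $su_1\dots u_{L-1}$ and $r_1(z)=0$. Its register is determined by (1), and the only entry of $f$ involved is $f\langle su_1\dots u_L\rangle$. Since $y_2\neq u_L$, the entry $f\langle su_1\dots u_{L-1}y_2\rangle$ is a different unknown. It occurs exactly once in $P(z,y)$, so we can assign it to obtain $P(z,y)=c(y)$. Realising this assignment with $s\neq u_2$ proves the claim.

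So the nodes of $Z(u)$ satisfying the first equation have $y_2\in\{u_{L-2},u_L\}$. Exchanging $u$ and $y$ and using Remark 1, we find that the other three equations imply, respectively,
$$u_2\in\{y_{L-2},y_L\},\qquad y_{L-1}\in\{u_1,u_3\},\qquad u_{L-1}\in\{y_1,y_3\}.$$
Each of these eight alternatives prescribes two consecutive letters of $y$, and so holds for at most $n/q^2$ nodes.

Now let $u$ and $y$ be arbitrary. Take a letter $s\notin\{u_{L-1},y_1\}$ and a blank $s'$. Two forward steps lead from $u$ to a node $u'$ with word $u_3\dots u_Lss'$. For the pair $u',y$, the element $\xi_1$ does not involve $s'$, while $\xi_2=\mu(u_4,y_2)+\lambda(s',y_L)$. By Lemmas 2.1 and 2.2 we can choose $s'\notin\{u_L,y_2\}$ so that $\xi_2\in\mathbb F\xi_1$. Then Lemma 2.4(a) gives $d_G(u',y)\le L$. ∎

By Lemma 2.5, (5) and Proposition 2.6, at most $8n/(q-1)+28n/q^2\le10n/q$ nodes are at a distance other than $L$ from any given node. This proves Theorem 1.1(a).

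## 3 The links that a player cannot replace

Fix a player $u$ and a deviation. Buying a link already owned by its other endpoint only wastes $\alpha$. So we may assume that $u$ drops her links to a set $J$ of neighbours and buys links to a set $W$ of non-neighbours, with $J\cup W\neq\emptyset$. Let $G'$ be the resulting graph.

The argument has three steps.

(1) We identify *exposed* nodes, which with few exceptions are farther from $u$ in $G'$ than in $G$ (subsection 3.1).

(2) We give two conditions under which many nodes with prescribed first and last letters are exposed (subsection 3.2).

(3) We show that these conditions hold often, unless $W$ is larger than $J$ by a fixed factor (subsection 3.3). In the latter case the new links are too expensive (subsection 3.4).

### 3.1 Exposed nodes

Let $W^+=W\cup\{u\}$. Let $S$ consist of $W^+$ and all *retained* neighbours of $u$, that is, her neighbours in $G$ outside $J$.

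A *forward class* is a letter $i\neq u_{L-1}$. We write $S_i$ and $W_i$ for the sets of nodes of $S$ and of $W^+$ that end with $i$, and $\delta_i$ for the number of nodes of $J$ that end with $i$. A *backward class* is a letter $j\neq u_2$. We define $S^j$, $W^j$ and $\delta^j$ in the same way, using first letters.

All in-neighbours of $u$ end with $u_{L-1}$, and all her out-neighbours begin with $u_2$. Therefore
$$|S_i|=p-\delta_i+|W_i|,\qquad |S^j|=p-\delta^j+|W^j|,$$
$$\delta_i,\ \delta^j\le p/2,\qquad |J|=\sum_i\delta_i+\sum_j\delta^j .$$

A node $y$ is *exposed* if $y_2\neq u_L$, $y_{L-1}\neq u_1$, and there is no directed walk of length $L-1$ from $S$ to $y$ or from $y$ to $S$.

**Lemma 3.1.** *If $y$ is exposed and $y\notin\bigcup_{w\in W^+}X(w)$, then $d_{G'}(u,y)>L$.*

*Proof.* We have $y\neq u$, because $u\in X(u)$. Suppose that $G'$ has a path of length at most $L$ from $u$ to $y$, and let $z\in S$ be its second node. The part from $z$ to $y$ lies in $G$ and has length at most $L-1$. Since $y$ is exposed, this part has span at most $L-2$. Hence $y\in X(z)$, so $z\notin W$ and the whole path lies in $G$.

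The whole path has span at most $L-1$, and exactly $L-1$ because $y\notin X(u)$. So it consists of $L-1$ steps in one direction, possibly preceded or followed by one opposite step. As $u,z\in S$, the only possibility is an opposite step at the end. But then $y_2=u_L$ or $y_{L-1}=u_1$, a contradiction. ∎

Put $\gamma=\theta^3/(2p^2)$. A pair $(i,j)$ of a forward class and a backward class is *open* if at least $\gamma n/q^2$ exposed nodes have $y_1=i$ and $y_L=j$.

### 3.2 Two conditions for a pair to be open

We use the following classical result.

**Theorem 3.2** (Jamison [13]; Brouwer and Schrijver [6]). *A set of points meeting every line of the affine plane over a field with $p$ elements has at least $2p-1$ points.*

Fix a pair $(i,j)$ with $|S_i|+|S^j|\le6p$. Fix also a set $M$ of at most three positions, with $\{2,L-1\}\subseteq M\subseteq\{2,\dots,L-1\}$. A *template* is obtained from a node $y$ with $y_1=i$ and $y_L=j$ by forgetting $c(y)$ and replacing the letters in the positions of $M$ by distinct blanks. We continue to write $y_k$ for the blank in position $k$.

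Given a template, Lemma 2.3 attaches to each $w\in S_i$ the line $P(w,y)+\mathbb F\xi(w,y)$, with *base point* $P(w,y)$. It consists of the values of $c(y)$ for which a directed walk of length $L-1$ leads from $w$ to $y$.

Similarly, for $w\in S^j$, the values of $c(y)$ for which such a walk leads from $y$ to $w$ form a line. Its direction is $\omega^{-1}\xi(y,w)$. Its base point is $\omega^{-1}\big(c(w)+P(y,w)\big)$, evaluated at $c(y)=0$. A node lying in both $S_i$ and $S^j$ is treated separately in its two roles.

Divide $S_i$ into *forward groups* according to the first four and last three letters. Divide $S^j$ into *backward groups* according to the first three and last four letters. A group is *big* if it has at least $p$ nodes. The following three facts are read from (2) and (3). In them, $w$ is any node of the group concerned.

**(F1)** The lines of a group are parallel. Their direction involves just one unknown, the *steering entry* of the group. This is $\mu(w_1,y_2)$ for a forward group and $\lambda(y_{L-1},w_L)$ for a backward group. By Lemma 2.1, it can be assigned to give any direction. Different groups may have the same steering entry.

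**(F2)** Each group has a *shifting entry*, which translates all its lines by an arbitrary common vector and affects no other group. This is $f\langle w_1\dots w_Ly_2\rangle$ for a forward group and $f\langle y_{L-1}w_1\dots w_L\rangle$ for a backward group. Indeed, these are the only entries of $f$ in the formulas that end with the blank $y_2$ or begin with the blank $y_{L-1}$, and their other seven letters identify the group.

**(F3)** Among the unknowns of the forms $\mu(\cdot,y_2)$ and $\lambda(y_{L-1},\cdot)$, the base points of a forward group involve at most $\lambda(y_{L-1},w_{L-2})$. Those of a backward group involve at most $\mu(w_3,y_2)$.

We say that a group *fails* if its lines do not cover $\mathbb K$. This does not depend on the shifting entries. A group with fewer than $p$ distinct lines always fails.

Suppose that a group has at most $2p-2$ nodes, and that its base points are already determined up to a common translation. Then we can *steer it to fail*. By Theorem 3.2 some line $\ell$ avoids all its base points. We assign the steering entry so that the lines of the group are parallel to $\ell$, and then they all miss $\ell$.

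**Lemma 3.3.** *If, for every template, the unknowns can be assigned so that all groups fail, then $(i,j)$ is open.*

*Proof.* Take such an assignment. By (F2), we can change the shifting entries so that every group misses the point $0$.

Each of the at most $6p$ walks involved has at most $24$ steps in which a blank is among the eight letters read by the tables. So the relevant unknowns contain at most $6p\cdot24\cdot8<150\,000$ ordinary letters. Let $T$ consist of these letters, of $u_1$ and $u_L$, and of the letters of the template that lie two positions away from a blank.

By Lemma 2.2, the assignment is realised by at least $(\theta q)^{|M|}$ choices of distinct letters outside $T$. Each choice gives a proper word. Together with the string of the template and the register $c(y)=0$, it gives an exposed node.

The number of choices of a proper word with ends $i,j$ and of a string is at least
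$$q(q-1)^{L-4}(q-2)\,p^{L-2}\ge\frac n{2p^2q^2}.$$
At most $q^{|M|}$ of them give the same template, and different templates give different exposed nodes. The result follows. ∎

**Proposition 3.4.** *If $|S_i|<p$ and $|S^j|\le2p-2$, then $(i,j)$ is open.*

*Proof.* Take $M=\{2,L-1\}$. No forward group is big, and at most one backward group is. If there is a big group, assign all unknowns except its steering entry arbitrarily. By (F3) this determines its base points, and we steer it to fail. ∎

The second condition also deals with deviations that replace links one for one. Call a forward class $i$ *damaged* if

- $\delta_i\ge1$;
- at most $\delta_i$ nodes of $W_i\setminus\{u\}$ begin with $u_2$;
- $|W_i|\le2p-2$.

Damaged backward classes are defined by mirror symmetry.

Let $i$ be a damaged forward class. The retained out-neighbours in $S_i$ all lie in one group $O$. This group does not contain $u$, since that would force $u_{L-2}=u_{L-1}=u_L$. Its nodes begin with $u_2$, so $|O|\le p$.

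The other forward groups are contained in $W_i$, so at most one of them is big. If it exists, call it $\Gamma$, and let $\sigma(i)$ be the common letter in position $L-2$ of its nodes. These nodes do not begin with $u_2$, because $\delta_i+1<p$. If there is no such group, put $\sigma(i)=u_{L-1}$.

A backward class $j$ is *compatible with $i$* if $|W^j|\le2p-2$ and at most $p-2$ nodes of $W^j$ end with a letter of $\{u_{L-1},\sigma(i)\}$.

**Proposition 3.5.** *If $i$ is a damaged forward class and $j$ is compatible with $i$, then $(i,j)$ is open.*

*Proof.* We have $|S_i|+|S^j|\le6p$. Let $O'$ be the backward group containing the retained in-neighbours in $S^j$. Its nodes end with $u_{L-1}$, so it contains at most $p-2$ further nodes. At most one other backward group is big. If it exists, call it $\Gamma'$. Its last letter is neither $u_{L-1}$ nor $\sigma(i)$. Only $O$, $O'$, $\Gamma$ and $\Gamma'$ need attention.

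*Step 1: the groups $O$ and $O'$.* We assign all unknowns except the shifting entries and the steering entries of $\Gamma$ and $\Gamma'$. By (F1) and (F3), this determines the lines of $O$ up to a common translation. With the notation of (4), we shall ensure that
$$\xi_2\in\mathbb F\omega^2\xi_1.\tag{6}$$
Once $\lambda(u_{L-1},y_{L-1})$ has been assigned, $\xi_1$ is determined. We then obtain (6) by assigning $\mu(u_2,y_2)$, which does not move the base points of $O$.

By Lemma 2.4(b), condition (6) makes the lines of all the retained in-neighbours in $S^j$ coincide. So $O'$ has at most $p-1$ distinct lines and fails, whatever the later choices are.

If $|O|<p$, then $O$ fails too, and we take $M=\{2,L-1\}$. Suppose that $|O|=p$. As $1\le\delta_i\le p/2$, the group $O$ contains a node $w\in W$ and a retained out-neighbour $v=v_t$. We fix these two nodes independently of the template and make their lines coincide. There are two cases.

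(A) *The words of $w$ and $v$ differ in some position $k$.* They lie in the same group, so $5\le k\le L-3$. Take $M=\{2,k+1,L-1\}$. The unknown $f\langle w_k\dots w_Ly_2\dots y_{k+1}\rangle$ occurs once in $P(w,y)$ and does not occur in $P(v,y)$. It is not a shifting entry. We assign it last in this step, so that the two base points coincide.

(B) *The words of $w$ and $v$ are equal.* Let $t'=r_{L-2}(w)$. By (3),
$$e:=P(w,y)+P(v_{t'},y)=\omega\big(c(w)+c(v_{t'})\big)+\sum_{k=1}^{L-3}\omega^{1-k}\lambda(w_k,y_{k+1})\big(r_k(w)+r_k(v_{t'})\big).$$
Since $w$ is not a neighbour of $u$ in $G$, we have $w\neq v_{t'}$. If their strings are equal, then $e\neq0$, and we take $M=\{2,L-1\}$. Otherwise the strings differ in a position $k\le L-3$. We then take $M=\{2,L-1\}\cup\{k+1\}$ and assign the unknowns in the sum so that $e\neq0$. This is possible because $|A|\ge2$.

The element $e$ does not involve $\lambda(u_{L-1},y_{L-1})$. By Lemma 2.1, we can assign this unknown so that
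$$\xi_1^{-1}\in e^{-1}\big((t+t')\omega+\mathbb F\omega^2\big).$$
Lemma 2.4(a) and (6) now give
$$P(w,y)+P(v,y)=e+(t+t')\omega\xi_1\in\mathbb F\omega^2\xi_1=\mathbb F\xi_2 .$$
Both lines have direction $\xi_2$, so they coincide.

In either case $O$ has fewer than $p$ distinct lines, and it fails.

*Step 2: the groups $\Gamma$ and $\Gamma'$.* The unknown $\lambda(y_{L-1},\sigma(i))$ is not the steering entry of $\Gamma'$. By (F3), the base points of $\Gamma$ are therefore determined up to a common translation, and we steer $\Gamma$ to fail. After this, the base points of $\Gamma'$ are determined in the same sense, and we steer $\Gamma'$ to fail. The last choice does not affect $\Gamma$.

All groups now fail, and Lemma 3.3 applies. ∎

### 3.3 The number of open pairs

**Proposition 3.6.** *If $J\neq\emptyset$ and $|W|\le(1+1/p)|J|$, then there are at least $10^{-6}q|J|$ open pairs.*

*Proof.* Let $q'=q-1$ be the number of classes in each direction, and let $m=pq'$ be the number of links owned by $u$. Then $|J|\le m$ and $|W^+|\le1.01m$. We distinguish two cases.

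(A) *At least $0.9m$ nodes of $W^+$ have their last letter in some set of at most two letters, or the same holds for first letters.* By Remark 1 we may assume the former.

Then $|J|\ge\frac p{p+1}(0.9m-1)\ge0.89m$. At most $m/2$ links are dropped in each direction, so at least $0.39m$ are dropped in each. Summing over the forward classes other than the two letters, we get
$$\sum_i(\delta_i-|W_i|)\ge0.39m-p-0.11m\ge m/4 .$$
Each term is at most $p/2$. Hence at least $q'/2$ forward classes satisfy $|S_i|<p$.

On the other hand, $\sum_j|S^j|\le m-0.39m+1.01m=1.62m$. So at most $1.62m/(2p-1)<0.82q'$ backward classes have $|S^j|\ge2p-1$. By Proposition 3.4, the number of open pairs is at least
$$0.09q'^2\ge0.09q'|J|/p\ge10^{-6}q|J| .$$

(B) *Otherwise.* We first count the damaged classes. Each node of $W$ lies in at most one set $W_i$ and at most one set $W^j$. Give it weight $1$, divided equally among the classes in which it lies.

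Consider a forward class with $\delta_i\ge1$ that is not damaged. There are two possibilities:

- It contains at least $\delta_i+1$ nodes of $W$ that begin with $u_2$. These lie in no backward class, so each contributes weight $1$.
- It contains at least $2p-2$ nodes of $W$, each contributing at least $1/2$.

Either way it receives weight at least $\delta_i+1\ge(1+2/p)\delta_i$. The same holds for backward classes. So the undamaged classes account for at most
$$\frac p{p+2}|W|\le\frac{p+1}{p+2}|J|$$
dropped links. Since each class accounts for at most $p/2$, there are at least $2|J|/(p(p+2))$ damaged classes. By Remark 1 we may assume that at least half of them are forward classes.

Fix a damaged forward class $i$. Let $b_1$ count the backward classes $j$ for which at least $p-1$ nodes of $W^j$ end with $u_{L-1}$ or $\sigma(i)$. Let $b_2$ count the remaining backward classes with $|W^j|\ge2p-1$.

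As we are not in case (A), we have $(p-1)b_1<0.9m$, so $b_1\le0.91q'$. Also $(p-1)(b_1+2b_2)\le1.01m$, so $b_1+2b_2\le1.02q'$. Adding these bounds gives $b_1+b_2\le0.97q'$. Thus at least $0.03q'$ backward classes are compatible with $i$. By Proposition 3.5, the number of open pairs is at least
$$\frac{0.03\,q'|J|}{p(p+2)}\ge10^{-6}q|J|.\qquad∎$$

### 3.4 The cost difference

*Proof of Theorem 1.1(b).* Put $\gamma'=10^{-6}\gamma$ and suppose that
$$\frac{5000n}{q^2}\le\alpha\le\frac{\gamma'n}{2q}.\tag{7}$$
Let $\Phi$ be the cost of $u$ after the deviation minus her cost before it. We show that $\Phi>0$.

If a node $y$ is closer to $u$ in $G'$ than in $G$, then a new shortest path begins with a link to some $w\in W$. The saving is at most
$$d_G(u,y)-1-d_G(w,y)\le\big(d_G(u,y)-L\big)_++\big(L-1-d_G(w,y)\big)_+ .$$
By Proposition 2.6 and (5), all the savings together are at most $(2\cdot8+20)|W|n/q^2=36|W|n/q^2$.

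First suppose that $|W|>(1+1/p)|J|$. Then $|W|-|J|>|W|/129$, and
$$\Phi\ge|W|\Big(\frac\alpha{129}-\frac{36n}{q^2}\Big)>0 .$$

Otherwise $J\neq\emptyset$, and Proposition 3.6 gives at least $\gamma'|J|n/q$ exposed nodes. Discard those in $Z(u)$ and those in $X(w)$ for some $w\in W^+$. By Lemma 3.1, each remaining one is at least one unit farther from $u$ than before. Using $|W|\le2|J|$, we obtain
$$\Phi\ge-\alpha|J|+\frac{\gamma'|J|n}q-\big(8+20(|W|+1)+36|W|\big)\frac n{q^2}\ge|J|\,n\Big(\frac{\gamma'}{2q}-\frac{140}{q^2}\Big).$$
This is positive for $q>280/\gamma'$.

Since $q\le\Delta\le256q$, the interval (7) contains the interval of the theorem for $C_1=5000\cdot256^2$ and $C_2=\gamma'/2$. None of the lower bounds imposed on $q$ depends on $L$. ∎

## 4 The degree and the price

Two standard deviations show that the interval of Theorem 1.1 has the right ends. The second bound below is known: as noted in [4], it follows from the work of Albers et al. [1].

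**Proposition 4.1.** *Let $G$ be a NE graph for a price $\alpha\ge1$. If its maximum degree is $\Delta$, then $\alpha\ge(n-1)/\Delta^2$. If it is $\Delta$-regular with $\Delta>4$, then $\alpha\le2n/(\Delta-4)$.*

*Proof.* Fix a node $u$. Every node at distance at least two from $u$ has a shortest path from $u$ through one of the at most $\Delta(\Delta-1)$ nodes at distance exactly two. Each of the latter serves at most $\alpha$ nodes in this way, since otherwise $u$ would buy a link to it. Hence $n-1\le\Delta+\alpha\Delta(\Delta-1)\le\alpha\Delta^2$.

For the second bound, take a shortest-path tree rooted at a node $z$ that minimises $D_G$. A player $u$ who owns $k$ links outside the tree can drop them and, if necessary, buy a link to $z$. Her sum of distances is then at most $n+D_G(z)\le n+D_G(u)$. Therefore $k\le n/\alpha+1$, and the average degree is at most $2n/\alpha+4$. ∎

**Theorem 4.2.** *There is $\epsilon_0>0$ such that, for every fixed $0<\epsilon\le\epsilon_0$, the following holds at price $\alpha=\epsilon n$ for infinitely many $n$. The least maximum degree of a NE graph is $\Theta(\epsilon^{-1/2})$. This order is attained by a regular strict NE whose social cost is $\Omega(\log n/\log(1/\epsilon))$ times the optimum. The implied constants are absolute.*

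*Proof.* The lower bound on the degree is Proposition 4.1. Let $\Delta$ be the least multiple of $256$ that is at least $\sqrt{C_1/\epsilon}$. For small $\epsilon$, the corresponding $q$ is at least $q_0$, and $C_1/\Delta^2\le\epsilon\le C_2/\Delta$. So Theorem 1.1 applies for every admissible $L$.

The social cost of the resulting equilibrium is at least $(1-10/q)Ln^2\ge\frac34Ln^2$, whereas a star costs at most $3n^2$. Finally, $n\le\Delta^L$, so the ratio is at least $\log n/(4\log\Delta)$. ∎

In particular, Schlegel's question [15] has a positive answer for every sufficiently small constant $\alpha/n$, even if only regular equilibria of a fixed degree are admitted.

The same graphs are stable in two related games. In a *sum basic equilibrium* [3], neither endpoint of a link can lower her sum of distances by swapping it for another link. In the sum version of the *bounded budget game* [9], each player minimises her sum of distances with a prescribed number of links.

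**Corollary 4.3.** *For every sufficiently large multiple $\Delta$ of $256$, there are infinitely many $\Delta$-regular graphs of diameter $\Theta(\log n/\log\Delta)$ that are both sum basic equilibria and equilibria of the sum bounded budget game with common budget $\Delta/2$.*

*Proof.* Take the graphs of Theorem 1.1 and any price in its interval, which is non-empty for large $\Delta$. They satisfy $(\Delta/2)^L\le n\le\Delta^L$. A deviation that does not increase the number of links bought must increase the sum of distances. This settles the bounded budget game and all swaps by owners. Replacing $H$ by $\mathbb F\setminus H$ gives another strict NE on the same graph, in which every link has the opposite owner. This settles the remaining swaps. ∎

## 5 Conclusions

Selfish network creation does not force hubs. For small fixed $\alpha/n$, there are arbitrarily large strict equilibria in which all players have the same constant degree and pay for the same number of links. That degree can be as low as $\Theta(\sqrt{n/\alpha})$ or as high as $\Theta(n/\alpha)$, and neither order can be improved. The two restrictions studied in [4] are thus compatible with a logarithmic PoA even in a much stronger form, with a single typical distance and a bound on the total degree.

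Our construction needs a very large constant degree, a very small constant $\alpha/n$, and special values of $n$. We do not know whether there are infinitely many cubic equilibria, or whether hubs become necessary as $\alpha/n$ approaches $1$. At the prices of Theorem 4.2, the worst diameter of an equilibrium of bounded degree lies between $\Omega(\log n)$, for infinitely many $n$, and the general upper bound $2^{O(\sqrt{\log n})}$.
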